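# Laws of Compromise Generated by Uninformed Participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two sets of leaders prefer different directions, a group can settle on an intermediate heading that depends on the angle $\Delta$ between them. We determine which dependences are possible in a damped sinusoidal alignment model, on any fixed, connected, undirected network and for $\Delta<\pi$. The ratio of the chordal distances from the compromise heading to the two preferred directions is always a positive-real function of $\cos(\Delta/2)$, like the impedance of a passive circuit. Conversely, two leaders and sufficiently many uninformed participants approximate every such function. Finitely many observed headings are reproduced exactly by some network if and only if an explicit matrix is positive definite. This gives sharp bounds on how quickly a group can leave the midpoint, although the largest possible number of preference reversals grows exponentially with group size. Thermal noise produces no further laws, and the analogous analytic characterization fails for three options.

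## I. Introduction

Groups with conflicting leaders often move in a direction that none of their members prefers [1–3], and members with no preference can change the outcome [4]. The basic observable is the curve relating the group heading to the angle between the preferred directions. We call it the *law of compromise*. Here we ask which laws can occur when the number and placement of uninformed participants are unrestricted.

Our starting point is that the circular average of unit complex numbers is the geometric mean of their arithmetic and harmonic means. This expression is holomorphic and preserves a half-plane. A whole network inherits both properties, and for two options they lead to a complete answer.

Earlier work has mostly computed the outcome for a given interaction structure. Reduced models describe bifurcations of a few homogeneous subgroups [2,3]. Linear averaging with stubborn agents can be solved on any graph [5], but its laws are straight lines. Colombo, Eyrea Irazú, Schaposnik and Unwin [6] introduced the second-order model used here, proved that its compromise is stable at small conflict, and studied uninformed participants as sources of damping. Among inverse problems, coupling weights have been designed to produce a prescribed phase pattern [7], and Josephson arrays with magnetic phase offsets to produce prescribed energy–phase relations [8].

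These studies give neither the constraints shared by all networks nor a way to decide whether observations at several conflicts could come from one network. The closest precedent we know concerns linear two-phase composites. Their effective conductivity is a Stieltjes function of the contrast, and laminates realize extremal functions [9,10]. We follow that strategy of analyticity and hierarchical realization, now for a nonlinear equilibrium, using classical circuit synthesis [11,12].

The answer, for two options and conflict below $\pi$, has three parts. First, after a change of variables every law is a positive-real function. Second, uninformed participants approximate every such function. Third, one matrix inequality decides exactly which finite data are attainable. Uninformed participants therefore have a static role in addition to their role as dampers: their placement selects the law from an infinite-dimensional family.

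## II. Model and laws of compromise

### A. Structure

As in Ref. [6], agents $i=1,\dots,N$ have headings $\theta_i$ obeying

$$\ddot\theta_i+\gamma_i\dot\theta_i=-\frac{\partial V}{\partial\theta_i},\qquad V=-\sum_i\alpha_i\cos(\theta_i-\phi_i)-\kappa\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j),\tag{1}$$

with $\gamma_i,\kappa>0$. Leaders have $\alpha_i>0$ and uninformed participants have $\alpha_i=0$. Unless stated otherwise, each leader prefers one of

$$\phi_A=-\Delta/2,\qquad \phi_B=\Delta/2,\qquad 0<\Delta<\pi .$$

### B. Network

The weights satisfy $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. A *group* is such a system with a connected graph and at least one leader for each option. Only the preferred directions vary with $\Delta$.

We add a fixed vertex for each option, with heading $\theta_A=\phi_A$ or $\theta_B=\phi_B$. Put $w_{ij}=\kappa a_{ij}$ between agents, and join each leader to its option with weight $\alpha_i$. When all headings and preferences lie in an open half-circle, the equilibrium equations become

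$$\theta_i=\arg\sum_jw_{ij}e^{\mathrm i\theta_j},\tag{2}$$

where the sum includes the option vertices.

**Lemma 1 (Compromise state).** *For any number of options contained in a closed arc of length less than $\pi$, a group has exactly one equilibrium with all headings in that arc. It is the unique global minimizer of $V$, has positive definite Hessian, and is locally exponentially stable.*

This is a discrete form of hemisphere uniqueness for harmonic maps [13]. We prove it with the quadratic certificate familiar from angular synchronization [14]. All proofs appear in the Supplementary Information.

We call this equilibrium the compromise. It continues the low-conflict state of Ref. [6]. The rigid two-module system of that paper is itself a group with $N=2$, so the fold assumed in its Theorem 2 cannot lie in $(0,\pi)$. We do not use that theorem.

### C. Macroscopic observables

The *group heading* is $\psi(\Delta)=\arg\sum_ie^{\mathrm i\theta_i}$, evaluated at the compromise. For any heading $\theta$ between the options, define the *concession ratio* and the *agreement parameter*

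$$Z=\frac{|e^{\mathrm i\theta}-e^{\mathrm i\phi_A}|}{|e^{\mathrm i\theta}-e^{\mathrm i\phi_B}|}=\frac{\sin(\Delta/4+\theta/2)}{\sin(\Delta/4-\theta/2)},\qquad c=\cos\frac\Delta2 .\tag{3}$$

Thus $Z$ compares what the two sides give up, and $Z=1$ at the midpoint. The heading is recovered from

$$\tan\frac\theta2=\frac{Z-1}{Z+1}\,\tan\frac\Delta4 .\tag{4}$$

Let $\mathbb H$ be the open right half-plane. A *positive-real* function is a holomorphic map $\mathbb H\to\mathbb H$ that is real on $(0,\infty)$. The rational ones are the impedances of passive circuits [12]. The odd rational ones, called *reactances*, describe lossless circuits [11].

A function $\theta(\Delta)$ is a *passive law* if its concession ratio is a positive-real function of $c$. We also include the two limiting laws $\phi_A$ and $\phi_B$, for which $Z\equiv0$ and $Z\equiv\infty$.

## III. Main results

### A. A constraint shared by all networks

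**Theorem 1 (Passivity of compromise).** *In every group, the concession ratio of each agent, and that of the group heading, extends from $0<c<1$ to a positive-real function. None of these functions is a reactance.*

No symmetry, modularity or weak coupling is assumed. The passivity here concerns the dependence on conflict and does not involve the damping coefficients.

### B. Synthesis by uninformed participants

**Theorem 2 (Realization of all passive laws).** *Fix $\kappa>0$ and leader strengths $\alpha_A,\alpha_B>0$. For a function $\Psi$ on $(0,\pi)$, the following are equivalent.*

1. *$\Psi$ is a passive law.*
2. *$\Psi$ is a pointwise limit of group headings of arbitrary groups.*
3. *$\Psi$ is a limit, uniformly on $(0,\Delta_0]$ for every $\Delta_0<\pi$, of group headings of groups with gain $\kappa$ and exactly two leaders, of strengths $\alpha_A$ and $\alpha_B$.*

*In (3) one may instead require all $a_{ij}\in\{0,1\}$, if several leaders of each strength are allowed. The fraction of leaders can still tend to zero.*

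The construction uses long chains of uninformed agents, each following its predecessor and paying slight attention to one leader. Up to a scale factor, a chain attending to $B$ acts on $Z$ as a series inductor. A chain attending to $A$ acts as a shunt capacitor. Alternating the two builds a Cauer ladder.

### C. An exact criterion for finite data

Finite data can be treated without passing to a limit.

**Theorem 3 (Attainable headings).** *Let $0<\Delta_1<\dots<\Delta_n<\pi$ and $|\psi_k|<\Delta_k/2$, and let $c_k,Z_k$ be given by (3). Some group satisfies $\psi(\Delta_k)=\psi_k$ for all $k$ if and only if*

$$\left[\frac{Z_j+Z_k}{c_j+c_k}\right]_{j,k=1}^n\quad\text{is positive definite.}\tag{5}$$

*The group can be chosen with exactly two leaders and prescribed $\kappa,\alpha_A,\alpha_B>0$.*

For two observations, the criterion reads

$$\frac{c_2}{c_1}<\frac{Z_2}{Z_1}<\frac{c_1}{c_2}.\tag{6}$$

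**Corollary 1 (Departure from the midpoint).** *Suppose a group has $\psi=0$ at distinct conflicts $\Delta_1,\dots,\Delta_n\in(0,\pi)$. At every other $\Delta\in(0,\pi)$,*

$$\left|\tan\frac{\psi(\Delta)}2\right|<\tan\frac\Delta4\,\prod_{k=1}^n\frac{|c-c_k|}{c+c_k}.\tag{7}$$

*For each such $\Delta$, every value allowed by (7) is attained by a group with those $n$ zeros.*

### D. Reversals of preference

The sign of $\psi$ tells which option the group favors. Under linear averaging it does not depend on $\Delta$. With sinusoidal alignment it can change many times, with amplitudes limited by (7).

**Theorem 4 (Exponentially many reversals).** *For each $m\ge1$ there is a weighted group with two leaders and $4m$ uninformed participants whose heading changes sign at least $(3^m-1)/2$ times on $(0,\pi)$. For any group of $N$ agents, $\psi$ either vanishes identically or has at most $2^{2N+1}$ zeros there.*

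### E. Noise and a third option

Add independent white-noise torques $\sqrt{2\gamma_iT}\,\dot W_i$ to (1). The stationary density of the headings is then proportional to $e^{-V/T}$. Write $\langle\cdot\rangle_T$ for the corresponding mean.

**Proposition 1 (Thermal noise).** *For every two-option group and every $T>0$, the mean $\langle\sum_ie^{\mathrm i\theta_i}\rangle_T$ is nonzero for $0<\Delta<\pi$, and its argument is a passive law.*

The proof of Theorem 1 extends $e^{\mathrm i\psi}$ to a holomorphic map that preserves $\mathbb H$ and commutes with conjugation and inversion. By Theorem 2, limits of two-option laws obey no other constraint. With three options they do.

**Proposition 2 (Three options).** *There is a holomorphic $F:\mathbb H^3\to\mathbb H$, homogeneous of degree one and commuting with coordinatewise conjugation and inversion, such that $\arg F(e^{\mathrm i\phi_0},e^{\mathrm i\phi_1},e^{\mathrm i\phi_2})$ is not a pointwise limit of group headings of three-option groups.*

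## IV. Testing observed headings

Criterion (5) requires no knowledge of the graph, the group size or the identity of the leaders. As an illustration, suppose a group takes the midpoint at $\Delta=60^\circ$. By (6), a heading of $15^\circ$ at $\Delta=120^\circ$ is attainable, while a heading of $20^\circ$ is impossible on every network.

Further observations narrow the range quickly. The table gives the supremum of $|\psi|$ from (7), rounded.

| Midpoint observed at | $\Delta=120^\circ$ | $\Delta=150^\circ$ |
|---|---|---|
| no observation | $60^\circ$ | $75^\circ$ |
| $60^\circ$ | $17.6^\circ$ | $45.0^\circ$ |
| $30^\circ,\ 60^\circ$ | $5.6^\circ$ | $26.9^\circ$ |
| $30^\circ,\ 60^\circ,\ 90^\circ$ | $0.97^\circ$ | $12.7^\circ$ |

## V. Discussion

### A. Rigidity of compromise

A passive law is analytic. A law that takes the midpoint below a critical conflict and favors one option above it therefore cannot arise from compromise states, even as a limit of ever larger networks. Theorem 2 and Proposition 1 give the same conclusion for thermal mean headings. The transitions in Refs. [1,3] occur in models whose interactions depend on the state, which lie outside our assumptions.

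### B. Uninformed participants select the law

The leader strengths place no restriction on the attainable data. If one group reproduces a finite set of headings, then any two opposing leaders can reproduce it with suitably placed uninformed participants. Such data alone cannot reveal which side has the stronger preference.

### C. Extensions

Our weighted constructions use widely separated coupling scales, and we have not estimated the group size needed for a given accuracy. The results concern the compromise state for $\Delta<\pi$, and say nothing about other local minima of $V$. The characterization for three or more options remains open.

## References

1. I. D. Couzin, J. Krause, N. R. Franks and S. A. Levin, Nature **433**, 513 (2005).
2. B. Nabet, N. E. Leonard, I. D. Couzin and S. A. Levin, J. Nonlinear Sci. **19**, 399 (2009).
3. N. E. Leonard et al., Proc. Natl. Acad. Sci. USA **109**, 227 (2012).
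4. I. D. Couzin et al., Science **334**, 1578 (2011).
5. J. Ghaderi and R. Srikant, Automatica **50**, 3209 (2014).
6. L. Colombo, M. E. Eyrea Irazú, L. P. Schaposnik and J. Unwin, *Stabilizing role of uninformed participants in collective decision making*, arXiv:2606.11259.
7. T. Menara, G. Baggio, D. S. Bassett and F. Pasqualetti, *Functional control of oscillator networks*, arXiv:2102.08566.
8. A. M. Bozkurt, J. Brookman, V. Fatemi and A. R. Akhmerov, *Double-Fourier engineering of Josephson energy-phase relationships applied to diodes*, arXiv:2307.04830.
9. D. J. Bergman, Phys. Rep. **43**, 377 (1978); K. Golden and G. Papanicolaou, Commun. Math. Phys. **90**, 473 (1983).
10. G. W. Milton, *The Theory of Composites* (Cambridge University Press, 2002).
11. R. M. Foster, Bell Syst. Tech. J. **3**, 259 (1924); W. Cauer, *Synthesis of Linear Communication Networks* (McGraw-Hill, 1958).
12. O. Brune, J. Math. and Phys. **10**, 191 (1931).
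13. W. Jäger and H. Kaul, Manuscripta Math. **28**, 269 (1979).
14. A. S. Bandeira, N. Boumal and A. Singer, Math. Program. **163**, 145 (2017).
15. J. B. Garnett, *Bounded Analytic Functions* (Academic Press, 1981), Ch. I.
16. E. H. Lieb and A. D. Sokal, Commun. Math. Phys. **80**, 153 (1981).
17. F. Kubo and T. Ando, Math. Ann. **246**, 205 (1980); F. Hansen, Math. Ann. **256**, 29 (1981).
18. S. Kim, J. Lawson and Y. Lim, Linear Algebra Appl. **435**, 2114 (2011).
19. S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Chaos **19**, 043104 (2009).
20. F. Dunlop, Commun. Math. Phys. **69**, 81 (1979).

# Supplementary Information

## Appendix A. Classical results used

**(F1) Foster–Cauer representation [11].** The positive-real functions are exactly

$$Z(c)=\int_{[0,\infty]}\frac{(1+\nu^2)c}{c^2+\nu^2}\,d\mu(\nu),$$

where $\mu$ is a nonzero finite positive measure and the integrand equals $c$ at $\nu=\infty$. Reactances correspond to finitely supported $\mu$. Discretizing $\mu$ shows that every positive-real function is a locally uniform limit of reactances.

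**(F2) Pick's theorem [15].** Given distinct $c_k>0$ and values $Z_k>0$, a holomorphic map $\mathbb H\to\mathbb H$ with $Z(c_k)=Z_k$ exists if and only if the matrix in (5) is positive semidefinite. If it is also singular, the map is unique, rational, and imaginary on the imaginary axis. Averaging $Z(c)$ with $\overline{Z(\bar c)}$ gives a positive-real interpolant, which in the singular case is a reactance.

**(F3) Lieb–Sokal lemma [16].** If polynomials $P,Q$ have no zeros in $\mathbb H^n$, then $P(\partial)Q$ either has no zeros in $\mathbb H^n$ or vanishes identically.

## Appendix B. The compromise state and passive laws

### Lemma 1 (Compromise state)

*Proof.* Rotate the arc into $(-\pi/2,\pi/2)$. The right side of (2) maps configurations in the arc continuously to configurations in the arc. Brouwer's theorem gives an equilibrium there.

Take any such equilibrium and put $z_i=e^{\mathrm i\theta_i}$. Then $\sum_jw_{ij}z_j=\rho_iz_i$ with $\rho_i>0$. Equivalently,

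$$Mz=b,\qquad M=\operatorname{diag}(\rho_i)-\kappa(a_{ij}),\qquad b_i=\alpha_ie^{\mathrm i\phi_i}.$$

Taking real parts, $g_i=\cos\theta_i>0$ satisfies $(Mg)_i=\alpha_i\cos\phi_i$. For a complex vector $x_i=g_iy_i$, expansion gives

$$x^*Mx=\kappa\sum_{i<j}a_{ij}g_ig_j|y_i-y_j|^2+\sum_i\alpha_ig_i\cos\phi_i\,|y_i|^2 .$$

The graph is connected and contains a leader, so $M$ is positive definite.

For any configuration $z_i'=e^{\mathrm i\theta_i'}$, the potential equals $\frac12z'^*Mz'-\operatorname{Re}(b^*z')$ up to a constant. Hence

$$V(\theta')-V(\theta)=\tfrac12(z'-z)^*M(z'-z).$$

Thus $\theta$ is the unique global minimizer and its Hessian is positive definite. Positive definite stiffness and damping give local exponential stability. $\square$

**Remark 1.** With two options, every heading lies strictly between them. If $\theta_i=\phi_B$, then (2) forces every neighbor of $i$ to have heading $\phi_B$. By connectedness this reaches the vertex $A$, a contradiction. The case $\theta_i=\phi_A$ is symmetric.

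### Lemma 2 (Analytic form of passive laws)

*Let $\mathcal F$ be the set of holomorphic $f:\mathbb H\to\mathbb H$ satisfying $f(\bar\xi)=\overline{f(\xi)}$ and $f(1/\xi)=1/f(\xi)$, with the topology of locally uniform convergence.*

*(a) $\mathcal F$ is homeomorphic to a compact convex set of holomorphic functions on the unit disk.*

*(b) The relation $e^{\mathrm i\theta(\Delta)}=f(e^{\mathrm i\Delta/2})$ is a bijection between $\mathcal F$ and the passive laws.*

*(c) For real $\xi>1$, every $f\in\mathcal F$ satisfies $1/\xi\le f(\xi)\le\xi$.*

*(d) If the concession ratio is a reactance, then $f$ is rational with a zero or a pole at infinity.*

*Proof.* Write

$$\xi=\frac{1+\mathrm i\omega}{1-\mathrm i\omega},\qquad f(\xi)=\frac{1+\mathrm iS(\omega)}{1-\mathrm iS(\omega)}.$$

Then $f\in\mathcal F$ exactly when $S$ is an odd holomorphic self-map of the disk with real Taylor coefficients. By Schwarz's lemma, these are the functions

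$$S(\omega)=\omega\,\sigma(\omega^2),$$

where $\sigma$ is holomorphic on the disk, has real coefficients and satisfies $|\sigma|\le1$. This set is convex, and compact by Montel's theorem, which proves (a).

At $\xi=e^{\mathrm i\Delta/2}$ we have $\omega=\tan(\Delta/4)$, $S=\tan(\theta/2)$ and $\omega^2=(1-c)/(1+c)$. By (4),

$$Z(c)=\frac{1+\sigma(u)}{1-\sigma(u)},\qquad u=\frac{1-c}{1+c}.$$

The constants $\sigma=\pm1$ give the two limiting laws. Every other $\sigma$ maps into the open disk, and these correspond exactly to the positive-real $Z$. This proves (b).

For $\xi=(1+t)/(1-t)$ with $0<t<1$, we have $f=(1+t\sigma(-t^2))/(1-t\sigma(-t^2))$, which gives (c).

A reactance is odd and rational, so $Z(\infty)\in\{0,\infty\}$. Then $\sigma$ is rational with $\sigma(-1)=\pm1$. Letting $t\to1$ gives (d). $\square$

**Remark 2.** The class $\mathcal F$ is a reparametrization of the self-adjoint means of Kubo and Ando, whose integral representation is due to Hansen [17]. The mean (B1) below has been studied for matrices [18]. Neither theory is needed in the proofs.

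For nonnegative weights, not all zero, and $f_j\in\mathcal F$, define

$$\mathcal M_w(f)=\frac{\sqrt{\sum_jw_jf_j}}{\sqrt{\sum_jw_j/f_j}},\tag{B1}$$

using principal roots. Both sums lie in $\mathbb H$, so each root has argument in $(-\pi/4,\pi/4)$ and the quotient lies in $\mathbb H$. The substitution $\xi\mapsto1/\xi$ exchanges the sums, and conjugation commutes with all the operations. Thus $\mathcal M_w(f)\in\mathcal F$, and it depends continuously on the $f_j$.

When $|\xi|=1$, the two sums are conjugate, so

$$\mathcal M_w(f)=\frac{\sum_jw_jf_j}{\left|\sum_jw_jf_j\right|}.\tag{B2}$$

## Appendix C. Main theorems

### Theorem 1 (Passivity of compromise)

*Proof.* **Step 1: A holomorphic equilibrium.** Put $f_A(\xi)=1/\xi$ and $f_B(\xi)=\xi$. Consider the continuous self-map of $\mathcal F^N$ that replaces each $f_i$ by the mean (B1) with weights $(w_{ij})_j$. By Lemma 2(a) and the Schauder–Tychonoff theorem, it has a fixed point $(f_1,\dots,f_N)$.

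By Lemma 2(b) and (B2), the values $f_i(e^{\mathrm i\Delta/2})$ give a solution of (2) in $[\phi_A,\phi_B]$. Lemma 1 identifies it with the compromise. Every agent therefore follows a passive law.

The group heading corresponds to the mean (B1) of $f_1,\dots,f_N$ with equal weights, so it is passive too. Remark 1 excludes the two limiting laws.

**Step 2: Exclusion of reactances.** For real $\xi>1$, put $u_j=\xi f_j(\xi)$. Then $u_j\ge1$ by Lemma 2(c), and $u_B=\xi^2$. For every neighbor $j$ of an agent $i$,

$$u_i^2=\frac{\sum_kw_{ik}u_k}{\sum_kw_{ik}/u_k}\ge\frac{w_{ij}}{\sum_kw_{ik}}\,u_j .$$

Following a path from $B$ through the agents gives $\xi f_i(\xi)\to\infty$ as $\xi\to\infty$. The same argument applied to $\xi/f_j$, starting from $A$, gives $f_i(\xi)/\xi\to0$.

The function representing the group heading lies between $\min_if_i(\xi)$ and $\max_if_i(\xi)$, so it obeys both limits as well. A rational function with a zero or a pole at infinity violates one of them. Lemma 2(d) completes the proof. $\square$

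### Lemma 3 (Realization of cascades)

A *cascade* is a finite list of functions of $\Delta$ given by

$$\vartheta_1=\phi_A,\qquad\vartheta_2=\phi_B,\qquad\vartheta_k=\arg\sum_{j<k}b_{kj}e^{\mathrm i\vartheta_j}\quad(k\ge3),$$

where the $b_{kj}\ge0$ are constants with positive row sums. We always take $b_{31}=b_{32}=1$, so that $\vartheta_3=0$. Several cascades can be merged into one by sharing their first three entries.

*Fix a cascade, $\kappa,\alpha_A,\alpha_B>0$ and $\Delta_0<\pi$. All approximations below are uniform for $\Delta\le\Delta_0$.*

*(a) Let agents 1 and 2 be the only leaders, preferring $A$ and $B$ respectively, and set $a_{kj}=a_{jk}=\varepsilon^kb_{kj}$ for $j<k$ and $k\ge3$. Then $\theta_k=\vartheta_k+O(\varepsilon)$, uniformly over compact sets of admissible weights $b$.*

*(b) Attaching $\ell>N$ uninformed leaves to one agent of an $N$-agent group preserves the existing headings. It brings the group heading within $\arcsin(N/\ell)$ of that agent's heading.*

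*(c) Each $\vartheta_k$ is also a limit of agent headings in groups with $a_{ij}\in\{0,1\}$ and the given gain and leader strengths.*

*Proof.* (a) The graph is connected. By (2), the leaders are within $O(\varepsilon)$ of their preferred directions. For $k\ge3$, dividing the sum in (2) by $\kappa\varepsilon^k$ gives

$$\theta_k=\arg\Big(\sum_{j<k}b_{kj}e^{\mathrm i\theta_j}+O(\varepsilon)\Big).\tag{C1}$$

The main sum has real part at least $\cos(\Delta_0/2)\sum_jb_{kj}$. The argument function is therefore uniformly Lipschitz in the relevant region, and induction on $k$ proves (a).

(b) Give each leaf the heading of its neighbor. The new edges carry no torque, so Lemma 1 shows that this is the new compromise. The sum defining $\psi$ consists of $\ell$ equal unit vectors and a vector of length at most $N$, which gives the bound.

(c) After a small perturbation, take the $b_{kj}$ rational. Take $\varepsilon$ rational, and choose $D>0$ so that all $n_{kj}=D\varepsilon^kb_{kj}$ are integers.

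Replace each entry $k$ by a clique $C_k$ of $m\ge\max n_{kj}$ uninformed agents, indexed modulo $m$. For $j<k$, join member $r$ of $C_k$ to members $r+1,\dots,r+n_{kj}$ of $C_j$. Finally, join all of $C_1$ to $K$ new leaders preferring $A$, and all of $C_2$ to $K$ new leaders preferring $B$.

By symmetry and uniqueness, each $C_k$ has a common heading $\theta_k$, and the $A$-leaders have a common heading $\theta_*$. Torque balance gives

$$K|\sin(\theta_*-\theta_1)|\le\sum_kn_{k1},\qquad\alpha_A|\sin(\phi_A-\theta_*)|=\kappa m|\sin(\theta_*-\theta_1)| .$$

All angular differences are at most $\Delta_0<\pi$. Hence $\theta_1\to\phi_A$ uniformly as $K\to\infty$, and likewise $\theta_2\to\phi_B$. Choose $K$ so that both errors are below $\varepsilon$. The other cliques satisfy (C1), so the induction in (a) applies. $\square$

### Theorem 2 (Realization of all passive laws)

*Proof.* Clearly (3) implies (2). Theorem 1 and the compactness of $\mathcal F$ show that (2) implies (1).

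Let $\mathcal K$ be the closure of the set of cascade entries under uniform convergence on every $(0,\Delta_0]$ with $\Delta_0<\pi$. By Lemma 3, both (3) and the unweighted assertion follow once we show that $\mathcal K$ contains every passive law. The leaves in Lemma 3(b) make the fraction of leaders as small as desired.

**Step 1: Chains generate a flow.** Starting from a cascade entry, append $m$ entries, each obtained from its predecessor by

$$\vartheta\mapsto\arg\Big(e^{\mathrm i\vartheta}+\frac tm e^{\mathrm i\phi_B}\Big)=\vartheta+\frac tm\sin(\phi_B-\vartheta)+O(m^{-2}).$$

This is a consistent one-step scheme for $\dot\vartheta=\sin(\phi_B-\vartheta)$. The vector field is globally Lipschitz, so the last entry converges to the time-$t$ flow, uniformly in $\Delta$ and in the starting angle. Thus $\mathcal K$ is invariant under this flow for $t\ge0$. The same holds for the flow toward $\phi_A$.

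**Step 2: The flows are circuit elements.** Sinusoidal flows act by Möbius maps [19], which take a simple form in the variable $Z$. Put $y=(\phi_B-\vartheta)/2$. Equation (3) gives

$$Z=\frac{\sin(\Delta/2-y)}{\sin y},\qquad Z+c=\sin(\Delta/2)\cot y .$$

Along the flow toward $\phi_B$ we have $\dot y=-\sin y\cos y$, so $\cot y$ is multiplied by $e^t$. Put $L=e^t-1$. This flow and its mirror image act respectively as

$$Z\mapsto(1+L)Z+Lc,\qquad\frac1Z\mapsto\frac{1+L}Z+Lc,\tag{C2}$$

with $L\ge0$ arbitrary. The first formula applies also to $Z\equiv0$, and the second to $Z\equiv\infty$. Both of these laws belong to $\mathcal K$.

**Step 3: Ladder synthesis.** We show by induction on degree that every reactance gives a law in $\mathcal K$. If $Z$ is a reactance, then $1/Z$ is a reactance of the same degree, and one of them has a pole at infinity. By symmetry, suppose it is $Z$.

By (F1), $Z=Lc+Z_1$ with $L>0$, where $Z_1$ is zero or a reactance of smaller degree. The law with ratio $Z_1/(1+L)$ belongs to $\mathcal K$ by induction. The first map in (C2) sends it to $Z$.

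Finally, reactances approximate any positive-real function uniformly on $[\cos(\Delta_0/2),1]$. By (4), the corresponding headings converge uniformly. $\square$

### Theorem 3 (Attainable headings)

*Proof.* **Step 1: Necessity.** Theorem 1 and (F2) show that the matrix is positive semidefinite. If it were singular, the concession ratio would be a reactance, which Theorem 1 excludes.

**Step 2: Cascades surrounding the data.** Assume (5). This is an open condition, so there is $\delta\in(0,\pi/2)$ such that all the hypotheses still hold after any single $\psi_k$ is replaced by $\psi_k\pm\delta$. Put $\eta=\sin\delta/(2n)$.

By (F2) and the proof of Theorem 2, one cascade contains $2n$ entries $\vartheta^{k,\pm}$ with

$$\big|\vartheta^{k,\pm}(\Delta_j)-\psi_j\mp\delta\,\mathbf 1_{j=k}\big|\le\eta\qquad\text{for all }j,k.$$

For $y\in[-1,1]^n$, append the entry

$$\vartheta_y=\arg\sum_{k,\pm}(1\pm y_k)e^{\mathrm i\vartheta^{k,\pm}} .$$

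The weights sum to $2n$. If $R_j\in(0,2n]$ is the modulus of this sum at $\Delta_j$, then

$$R_j\sin\big(\vartheta_y(\Delta_j)-\psi_j\big)=2y_j\sin\delta+E_j,\qquad|E_j|\le2n\eta=\sin\delta .$$

The angle on the left lies in $(-\pi,\pi)$. Therefore $\pm(\vartheta_y(\Delta_j)-\psi_j)\ge\eta$ on the face $y_j=\pm1$.

**Step 3: Exact realization.** By Lemma 3(a,b), one choice of $\varepsilon$ and $\ell$ gives two-leader groups with headings $\psi_y$ satisfying

$$|\psi_y(\Delta_j)-\vartheta_y(\Delta_j)|<\eta\qquad\text{for all }y\text{ and }j.$$

The compromise is continuous in $y$, because it is the unique minimizer of a continuously varying function on a compact torus. The $j$th component of the map

$$y\mapsto\big(\psi_y(\Delta_j)-\psi_j\big)_{j=1}^n$$

is positive on $y_j=1$ and negative on $y_j=-1$. By the Poincaré–Miranda theorem, the map has a zero. $\square$

### Corollary 1 (Departure from the midpoint)

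*Proof.* Let $\Pi(c)=\prod_k(c-c_k)/(c+c_k)$. The function $(Z-1)/(Z+1)$ maps $\mathbb H$ into the disk and vanishes at each $c_k$. Repeated use of Schwarz's lemma gives

$$\frac{Z-1}{Z+1}=\Pi\,q,\qquad|q|\le1,$$

with $q$ holomorphic and real on $(0,\infty)$. If $|q|=1$ anywhere, then $q\equiv\pm1$ and $Z$ is a reactance. Theorem 1 excludes this, and (4) gives (7).

Conversely, each constant $q\in(-1,1)$ defines a positive-real $Z$ that is not a reactance. By (F2), its matrix at $c_1,\dots,c_n,c$ is positive definite. Theorem 3 realizes those values. $\square$

### Theorem 4 (Exponentially many reversals)

*Proof.* **Step 1: Tripling the sign changes.** For $0<\delta<\pi/2$ and $|x|<\pi/2$, let

$$G_\delta(x)=\arg\big(e^{\mathrm ix}+2\cos(\delta/2)\,e^{-\mathrm ix/2}\big).$$

The imaginary part of the sum is $2\sin(x/2)\,[\cos(x/2)-\cos(\delta/2)]$. Thus $G_\delta$ is odd and has the sign of $x(\delta^2-x^2)$.

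Suppose a cascade contains $\pm x_r(\Delta)$, beginning with $x_0=\Delta/2$. Averaging with $\vartheta_3=0$ appends $\pm x_r/2$. Two more entries give $\pm x_{r+1}$, where $x_{r+1}=G_\delta(x_r)$. Each $x_r$ is continuous and tends to $0$ as $\Delta\to0$.

Suppose $x_r$ has alternating nonzero signs at $n_r$ increasing points. Choose $\delta$ smaller than its absolute values there. Before the first point, $x_r$ takes the value $\pm\delta/2$ with the same sign as at that point. Between consecutive points, it takes both values $\pm\delta/2$, in the order of its sign change.

At these old and new points, $x_{r+1}$ alternates in sign. We may therefore take $n_{r+1}=3n_r-1$, and $n_0=1$ gives $n_m=(3^m+1)/2$.

Omit the final entry $-x_m$. The cascade then has $4m+2$ entries, and cancellation of opposite pairs gives $\sum_k\sin\vartheta_k=\sin x_m$. By Lemma 3(a), the group heading has the same $n_m$ alternating signs for small $\varepsilon$.

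**Step 2: The upper bound.** Use the $2N+2$ unknowns $\cos\theta_i$, $\sin\theta_i$, $\cos(\Delta/2)$ and $\sin(\Delta/2)$. A zero of $\psi$ satisfies $N$ quadratic torque equations, $N+1$ circle equations and the linear equation $\sum_i\sin\theta_i=0$.

Near this solution, parametrize the complex circles by angles. The Hessian is nonsingular, so the torque equations define a single holomorphic branch in $\Delta$. If the analytic function $\psi$ is not identically zero, the linear equation has an isolated zero on this branch. Distinct zeros of $\psi$ thus give distinct isolated complex solutions. Bézout's theorem bounds their number by $2^{2N+1}$. $\square$

## Appendix D. Noise and three options

### Proposition 1 (Thermal noise)

*Proof.* **Step 1: A zero-free partition function.** With $z_i=e^{\mathrm i\theta_i}$, define

$$\Xi(h^+,h^-)=\int\exp\Big(\frac\kappa{2T}\sum_{i,j}a_{ij}\bar z_iz_j+\sum_i(h_i^+\bar z_i+h_i^-z_i)\Big)\frac{d\theta}{(2\pi)^N}.$$

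The Lee–Yang theorem for plane rotators [16,20] says that $\Xi\ne0$ on $\mathbb H^{2N}$. We recall the derivation of this form. One has

$$\Xi=\exp\Big(\frac\kappa{2T}\sum_{i,j}a_{ij}\,\partial_{h_i^+}\partial_{h_j^-}\Big)\prod_iI_0\Big(2\sqrt{h_i^+h_i^-}\Big).\tag{D1}$$

The Bessel function $I_0(2\sqrt x)$ is a convergent product of factors $1+\beta x$ with $\beta>0$. Also $e^{\beta x}=\lim(1+\beta x/m)^m$, and $1+\beta hh'\ne0$ for $h,h'\in\mathbb H$. Apply (F3) to these polynomial approximations. Pass to the limit first in the Bessel products, and then in $m$ under the integral. Since $\Xi(0)>0$, Hurwitz's theorem gives the claim.

**Step 2: Continuation of the mean.** For $\xi\in\mathbb H$, set $h_i^\pm=\alpha_i\xi^{\pm1}/2T$ for $B$-leaders, $h_i^\pm=\alpha_i\xi^{\mp1}/2T$ for $A$-leaders, and $h_i^\pm=0$ otherwise. Let

$$\Phi(\xi,\lambda)=\Xi(h^+,h^-+\lambda\mathbf 1).$$

Add a positive constant to all fields and let it tend to zero. Since $\Phi(1,0)>0$, Hurwitz's theorem shows that $\Phi\ne0$ on $\mathbb H^2$ and that $\Phi(\cdot,0)\ne0$ on $\mathbb H$.

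Rotational invariance gives $\Xi(th^+,h^-/t)=\Xi(h^+,h^-)$ for $|t|=1$, and hence for all $t\ne0$. Taking $t=|\lambda|^{1/2}$ shows that $\Phi(\xi,\cdot)$ is entire of order at most $1/2$. Hadamard factorization then gives

$$s(\xi):=\frac{\partial_\lambda\Phi(\xi,0)}{\Phi(\xi,0)}=-\sum_k\frac1{\lambda_k},$$

where the zeros satisfy $\operatorname{Re}\lambda_k\le0$. Thus $\operatorname{Re}s\ge0$.

By (D1), $\Xi$ has nonnegative Taylor coefficients, and the coefficient of each $h_i^+h_i^-$ is positive. Hence $s$ commutes with conjugation and $s(1)>0$. The minimum principle gives $s(\mathbb H)\subset\mathbb H$.

It follows that $f(\xi)=\sqrt{s(\xi)}/\sqrt{s(1/\xi)}$ belongs to $\mathcal F$. At $\xi=e^{\mathrm i\Delta/2}$ we have $s=\langle\sum_iz_i\rangle_T$ and $f=s/|s|$. Lemma 2(b) completes the proof. $\square$

### Proposition 2 (Three options)

*Proof.* Let

$$G(z)=6z_0+\frac2{z_1^{-1}+z_2^{-1}},\qquad F(z)=\frac{\sqrt{G(z)}}{\sqrt{G(1/z)}} .$$

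Then $F$ has the stated properties, and $\arg F=\arg G$ when all $|z_j|=1$. Both $\arg G$ and group headings commute with rotations. We may therefore work with directions in $(0,\pi)$ and fix $\phi_0=\pi/4$.

**Step 1: An inequality for circular averages.** Put $k=\tan(\pi/8)$ and

$$\tau(\theta)=\tan\frac{\theta-\phi_0}2\in(-k,1/k),\qquad g=\max(k\tau,-\tau/k)\in[0,1).$$

We claim that if $\theta=\arg\sum_jp_je^{\mathrm i\theta_j}$, with probability weights $p_j$ and $\theta_j\in(0,\pi)$, then

$$g(\theta)\le\sum_jp_jg(\theta_j).\tag{D2}$$

Write $a=\tau(\theta)$ and $b_j=\tau(\theta_j)$. The balance $\sum_jp_j\sin(\theta_j-\theta)=0$ is equivalent to

$$a=\sum_jp_jb_jq_j,\qquad q_j=1-\frac{(a-b_j)^2}{1+b_j^2}=\frac{(1+ab_j)^2}{1+b_j^2}-a^2 .$$

In particular, $-a^2\le q_j\le1$. If $a\ge0$, then $a^2\le k^{-2}$, so $kb_jq_j\le g(\theta_j)$ for either sign of $b_j$. If $a<0$, then $a^2\le k^2$, so $-b_jq_j/k\le g(\theta_j)$. Summing proves (D2).

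**Step 2: Comparison of two experiments.** Fix a group. Let $\theta$ be its compromise for preferences $(\pi/4,\eta,\pi-\eta)$, where $0<\eta<\pi/4$. Let $\theta'$ be its compromise for $(\pi/4,3\pi/4,3\pi/4)$.

Put $v_i=\sin(\theta_i'-\pi/4)\ge0$ and $p_{ij}=w_{ij}/\sum_lw_{il}$. An average of unit vectors has length at most one, so (2) gives $v_i\ge\sum_jp_{ij}v_j$. Together with (D2), this shows that $g(\theta_i)-v_i$ is subharmonic on the agents. It is nonpositive at the three option vertices, and hence everywhere by the maximum principle.

Applying the same two averaging inequalities to the group headings gives

$$g(\psi)\le\frac1N\sum_ig(\theta_i)\le\frac1N\sum_iv_i\le\sin(\psi'-\pi/4).$$

The inequality between the outer terms passes to pointwise limits.

For the law $\arg G$, the right side equals $1/\sqrt{37}$. In the first experiment $G=6e^{\mathrm i\pi/4}+\mathrm i/\sin\eta$, so the left side tends to $g(\pi/2)=3-2\sqrt2$ as $\eta\to0$. Since $3-2\sqrt2>1/\sqrt{37}$, the inequality fails for small $\eta$. $\square$
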